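# Four Regimes of Finite-Time Regret for the K-Armed Dueling Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far finite-time regret bounds for the *K-armed dueling bandit problem* can be pushed toward the asymptotically optimal rate $c^*\ln t$. We ask for which rates $f$ an algorithm can guarantee regret $F(c^*)f(t)$, where $F$ is an arbitrary function of the optimal constant $c^*$. With at most three arms, $\ln t$ is achievable. With four, every rate that grows faster than $\ln t$ is achievable, but $\ln t$ is not. With five, the best rate is $t^{1/3}\ln^{2/3}t$, and with six or more it is $\sqrt t$. In the last case, instances with $c^*\le K/2$ already force the worst-case regret $\Omega(\sqrt{Kt})$.

## 1 Introduction

In this paper, we study the limits of the guarantee that Zoghi et al. (2013) proved for Relative Upper Confidence Bound (RUCB). Assuming only a Condorcet winner, they bound the expected regret on a preference matrix $P$ by

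$$\mathbb E[R_t]\le B+D(P)\ln t\qquad\text{for all }t. \tag{1}$$

The additive constant $B$ is explicit, and it is bounded independently of $P$. Thus the single number $D(P)$ controls the regret at every time-step.

The smallest asymptotic coefficient of $\ln t$, denoted $c^*(P)$, was later found by Komiyama et al. (2015). It can be arbitrarily smaller than $D(P)$, so the natural target for improving (1) is $D=O(c^*)$. Ordinary bandits meet the corresponding target. For Bernoulli means in $[1/4,3/4]$, the regret of UCB at every time $t\ge2$ is at most a universal multiple of the Lai–Robbins constant times $\ln t$ (Auer et al., 2002a).

We show that dueling bandits meet this target only when $K\le3$, and we find what replaces it for every other $K$.

| Arms | Rates $f$ for which $\mathbb E[R_t]\le F(c^*)f(t)$ is possible |
|---|---|
| $K\le3$ | $f(t)=\ln t$, with $F$ linear |
| $K=4$ | exactly those with $f(t)/\ln t\to\infty$ |
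| $K=5$ | exactly those with $f(t)=\Omega(t^{1/3}\ln^{2/3}t)$ |
| $K\ge6$ | exactly those with $f(t)=\Omega(\sqrt t)$ |

The cause is that the regret of comparing two arms depends on how they fare against the winner, which that comparison need not reveal. A small $c^*$ means that every suboptimal arm can be ruled out by some cheap comparison. However, a learner may need to know the winner in order to tell which comparisons are cheap.

Our contributions are:

- Lower bounds for $K\ge4$ that hold for all algorithms, including randomized ones that know the horizon.
- Algorithms that attain the rates in the table for $K\le5$.
- A proof that, for $K\ge6$, the best known coefficient in (1) is optimal up to a logarithm on instances where it exceeds $c^*$ by an arbitrarily large factor.

## 2 Problem Setting

The arms are $1,\dots,K$. At each time-step, the learner chooses arms $i$ and $j$, possibly equal, and observes $i$ winning with probability $p_{ij}=1-p_{ji}$, independently of the past. We describe $P=[p_{ij}]$ by its *margins* $g_{ij}=p_{ij}-\frac12$, and say that $i$ *beats* $j$ if $g_{ij}>0$.

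An *instance* is a matrix with a Condorcet winner $w$, an arm that beats all others. The *gap* of arm $i$ is $\Delta_i=g_{wi}$, and the *price* of comparing $i$ with $j$ is $(\Delta_i+\Delta_j)/2$. The regret $R_t$ is the total price of the first $t$ comparisons.

With $\mathrm{kl}$ denoting the Bernoulli divergence, the optimal asymptotic constant is

$$c^*(P)=\sum_{i\ne w}\ \min_{j:\,g_{ji}>0}\frac{\Delta_i+\Delta_j}{2\,\mathrm{kl}(p_{ij},1/2)}.$$

We work with the simpler quantities

$$\kappa_i=\min_{j:\,g_{ji}>0}\frac{\Delta_i+\Delta_j}{g_{ji}^2},\qquad \kappa=\max_{i\ne w}\kappa_i .$$

For each $i\neq w$, fix a minimizer $b(i)$ in the definition of $\kappa_i$ and call it the *witness* of $i$. If $b(i)=w$, then $\kappa_i=1/\Delta_i$. Since $2g^2\le\mathrm{kl}(\frac12+g,\frac12)\le4g^2$,

$$\frac18\sum_{i\ne w}\kappa_i\le c^*\le\frac14\sum_{i\ne w}\kappa_i . \tag{2}$$

A positive function $f$ is *achievable with $K$ arms* if there are a horizonless algorithm and a nondecreasing function $F:(0,\infty)\to[1,\infty)$ such that

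$$\mathbb E_P[R_t]\le F(c^*(P))\,f(t)\qquad\text{for all $K$-armed instances $P$ and all }t\ge2 .$$

In particular, if (1) held with $B$ and $D$ bounded by any increasing functions of $K$ and $c^*$, then $\ln t$ would be achievable.

## 3 Related Work

We review the existing bounds first, followed by the closest negative results.

For $\alpha>1$, Theorem 3 of Zoghi et al. (2013) gives (1) with

$$D(P)=2\alpha\sum_{i>j}\frac{\Delta_i+\Delta_j}{\min\{\Delta_i^2,\Delta_j^2\}},$$

where the minimum must be read as omitting the winner's zero gap. The conference version (Zoghi et al., 2014) makes the coefficient linear in $K$, but its additive term depends on inverse gaps.

Komiyama et al. (2015, Theorem 2) prove that $\liminf_t\mathbb E[R_t]/\ln t\ge c^*$ for every algorithm whose regret is subpolynomial on all instances. Their finite-horizon algorithm RMED2FH attains this constant on a fixed instance. Its remainder terms depend on the instance, so the result gives no bound in terms of $c^*$ alone.

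To our knowledge, the best bound of the form (1) is that of Saha and Gaillard (2022). With $H=\sum_{i\ne w}1/\Delta_i$, their horizonless algorithm satisfies

$$\mathbb E[R_t]=O(H\ln t)\quad\text{and}\quad\mathbb E[R_t]\le4\sqrt{Kt}+1\qquad(t\ge2). \tag{3}$$

However, $H/c^*$ is unbounded. The standard $\Omega(\sqrt{KT})$ lower bound does not settle our question either, because $c^*$ is itself of order $\sqrt{KT}$ on its instances.

For identifying the winner, Karnin (2016) and Saad et al. (2026) quantify the cost of searching a large matrix for informative entries. There, all comparisons have the same cost. Our lower bounds come from unknown prices and need only four to six arms.

For general model classes, Wagenmaker and Foster (2023) show that a bounded asymptotic constant does not control the time needed to learn an optimal allocation. Jun and Zhang (2020) construct a structured class in which an additional $\ln\ln t$ term is necessary. Thus it is known that asymptotic constants can miss finite-time costs. We determine the exact resulting regret rates in the standard dueling model.

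Our instances use the fact that nearly tied arms can fare very differently against a third arm. Suk and Agarwal (2023) exploit this in a nonstationary setting. Our proofs use the change of measure of Kaufmann et al. (2016) and the averaging argument of Auer et al. (2002b). Our algorithms modify round-robin elimination (Urvoy et al., 2013; Saha and Gaillard, 2022).

## 4 Method

We now give the algorithms for $K\le5$. Both take a horizon $T\ge2$ and halt after $T$ comparisons. The horizon is removed in Theorem 7.

Put $L=\ln T$ and $\rho(n)=\sqrt{L/n}$. Let $N_{ij}$ be the current number of comparisons between distinct arms $i$ and $j$, and let $\hat g_{ij}$ be their empirical margin. As soon as $\hat g_{ij}>2\rho(N_{ij})$, we record permanently that $i$ *defeats* $j$, written $i\to j$. We maintain three sets:

- $S$, the *candidates*, consists of the undefeated arms.
- $O$ consists of the arms defeated by a current candidate.
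- $A$, the *active* arms, is the complement of $O$. It contains $S$.

**Algorithm 1** ($K\in\{4,5\}$; parameters $n_0\in\mathbb N$ and $n_1\in\mathbb N\cup\{\infty\}$)

1. Compare every pair of distinct arms $n_0$ times.
2. While $|S|\ge2$ and some pair of distinct active arms has fewer than $n_1$ comparisons, compare a least-compared such pair.
3. Select an arm $c$ by the first applicable rule, and compare it with itself from then on.
   - (a) If $|S|\le2$, take any candidate, or any arm if $S$ is empty.
   - (b) If some candidate defeats every arm of $O$, take that candidate.
   - (c) Otherwise $|S|=3$ and $|O|=2$. Choose two candidates that together defeat both arms of $O$, and take the third.

A defeated arm stays active as long as no current candidate has defeated it, because it may be the witness of a candidate. An arm can also become active again when $S$ shrinks.

**Algorithm 2** ($K\le3$)

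1. Perform sweeps, each comparing every pair of distinct arms once, until a sweep ends with a recorded defeat $x\to z$. Let $n$ be the number of sweeps.
2. If $K=3$, let $y$ be the third arm. For $s=1,2,\dots$, leave the loop if $x$ or $y$ is defeated. Otherwise run *phase $s$*: raise $N_{xy}$ to $4^sn$ and $N_{yz}$ to $2^sn$.
3. Compare a candidate with itself from then on, using any arm if $S$ is empty.

## 5 Theoretical Results

We begin with Lemma 1, which yields the lower bounds of Theorems 2–4. We then bound the regret of the algorithms in Theorem 6 and deduce the classification in Theorem 7.

In the lower bounds, all margins lie in $[-\frac14,\frac14]$. Consequently, *an arm $i$ that is beaten with margin $\frac14$ has $\kappa_i\le8$.*

Fix an algorithm and a horizon $T$. Let $\tau\in\{1,\dots,T\}$ be a random time such that the event $\{\tau=t\}$ is determined by the first $t$ chosen pairs. Let $N'_{ij}$ count the comparisons of $i$ and $j$ strictly before $\tau$, and define

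$$J(P,Q)=6\sum_{i<j}\mathbb E_P[N'_{ij}]\,(g^P_{ij}-g^Q_{ij})^2 .$$

We often obtain $\tau$ by giving some arms *quotas* $q_i>0$. In that case, $\tau$ is the first time at which one of these arms $i$ has taken part in at least $q_i$ time-steps, or $T$ if there is no such time. We write $E_i$ for the event that arm $i$ has reached its quota at time $\tau$.

**Lemma 1.** *Let $P$ and $Q$ be preference matrices with margins in $[-\frac14,\frac14]$.*

*(a) Consider the history up to and including the choice of the pair at time $\tau$. The KL divergence from its law under $P$ to its law under $Q$ is at most $J(P,Q)$.*

*(b) If $\tau$ is given by quotas, $\mathbb P_P(E_i)\ge\frac14$, and $Q$ is an instance, then*

$$\mathbb E_Q[R_T]\ge\frac{q_i\Delta_i^Q}{32}\,e^{-4J(P,Q)} .$$

The proof is in the appendix. Part (b) says that a learner who uses an arm heavily under $P$ must pay for it under a similar instance in which that arm is expensive.

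**Theorem 2.** *Let $T\ge K\ge6$. For every algorithm, there is an instance with $c^*\le K/2$ on which*

$$\mathbb E[R_T]\ge\frac{\sqrt{KT}}{600}\qquad\text{and}\qquad\mathbb P\Big(R_T\ge\frac{\sqrt{KT}}{1200}\Big)\ge\frac1{20}.$$

*Proof.* Put $m=K-3$, $\varepsilon=\frac1{100}\sqrt{m/T}$ and $\eta=\sqrt\varepsilon\le\frac1{10}$. Call $m$ of the arms *contenders* and split them as evenly as possible into three groups. Each group has at least $\lfloor m/3\rfloor\ge m/5$ members. The other three arms are *judges*, one for each group.

Define a reference matrix $P_0$ as follows. Each contender beats the judge of its own group with margin $\frac14$, and is beaten by the other two judges with margin $\eta$. All other margins are zero.

For a contender $k$, obtain $P_k$ from $P_0$ by letting $k$ beat every other arm with margin $\varepsilon$, except its own judge, against which it keeps margin $\frac14$. Then $k$ is the winner of $P_k$.

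We first bound $c^*(P_k)$.

- A contender $i\ne k$ is beaten with margin $\eta$ by a judge whose group contains neither $i$ nor $k$. Both $i$ and this judge have gap $\varepsilon$, so $\kappa_i\le2$.
- The judge of $k$'s group has $\kappa_i\le4$.
- Each other judge is beaten by a contender of its own group, so it has $\kappa_i\le32\varepsilon\le2$.

Hence $c^*(P_k)\le K/2$ by (2).

Next, average over a uniformly chosen $k$. The average gap of a contender is at least $2\varepsilon/3$, and that of a judge is at least $1/20$. No gap exceeds five times its average. Let $z(e)$ be the average price of a pair $e$. Then $z(e)\ge2\varepsilon/3$ for all pairs, $z(e)\ge1/40$ if $e$ contains a judge, and the price of $e$ in each $P_k$ is at most $5z(e)$.

Let $I(e)=\frac6m\sum_k(g_e^{P_0}-g_e^{P_k})^2$. This equals $12\varepsilon^2/m$ for two distinct contenders. It is at most $6(\eta+\varepsilon)^2/m\le10\varepsilon/m$ for a contender and a judge, and is zero otherwise. Therefore

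$$I(e)\le\frac{400\,\varepsilon}{m}\,z(e)\qquad\text{for every pair }e .$$

Let $Z_t$ be the sum of $z$ over the first $t$ chosen pairs. Let $\tau$ be the first time at which $Z_t\ge x:=\varepsilon T/2$. Then $\tau\le T$ and $Z_{\tau-1}<x$, so

$$\frac1m\sum_kJ(P_0,P_k)\le\frac{400\,\varepsilon x}{m}=\frac1{50}.$$

Let $Y_k$ be the total price in $P_k$ of the first $\tau$ pairs, divided by $Z_\tau$. On every history, $0\le Y_k\le5$ and $\frac1m\sum_kY_k=1$. Lemma 1(a), Pinsker's inequality and Jensen's inequality give

$$\frac1m\sum_k\mathbb E_{P_k}[Y_k]\ge1-5\sqrt{\tfrac1{100}}=\frac12 .$$

Choose $k$ with $\mathbb E_{P_k}[Y_k]\ge\frac12$. Since $Y_k\le5$, we also have $\mathbb P_{P_k}(Y_k\ge\frac14)\ge\frac1{20}$. Both claims follow because $R_T\ge xY_k$ in $P_k$ and $x=\sqrt{mT}/200\ge\sqrt{KT}/300$. ∎

This construction needs three contenders and three judges. With five arms, a different construction gives the rate

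$$\phi(T)=T^{1/3}\ln^{2/3}T .$$

**Theorem 3.** *Let $K=5$ and let $T$ exceed an absolute constant. For every algorithm, there is an instance with $c^*\le5$ on which $\mathbb E[R_T]\ge10^{-6}\phi(T)$.*

*Proof.* Put $\eta=(\ln T/T)^{1/3}$, $\varepsilon=\eta^2$ and $\xi=1/(10\sqrt T)$. Then $\phi:=\phi(T)=\varepsilon T=(\ln T)/\eta$. For large $T$,

$$\varepsilon\le\xi\le\eta\le\sqrt\xi\le\tfrac14 .$$

We use four instances. All have $g_{34}=g_{45}=\frac14$, and their other margins are as follows.

| | $g_{12}$ | $g_{13}$ | $g_{14}$ | $g_{15}$ | $g_{23}$ | $g_{24}$ | $g_{25}$ | $g_{35}$ | winner | $(i,j)$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $P$ | $-\varepsilon$ | $0$ | $-\eta$ | $\eta$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $-\eta$ | 2 | (1,4), (3,5) |
| $Q_2$ | $\xi$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $-\sqrt\xi$ | $\varepsilon$ | $-\eta$ | 1 | (2,4), (3,5) |
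| $Q_4$ | $-\varepsilon$ | $-\varepsilon^2$ | $-\eta$ | $\eta$ | $-\varepsilon^2$ | $\varepsilon$ | $-\varepsilon$ | $\varepsilon^2$ | 3 | (1,2), (2,5) |
| $Q_5$ | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^2$ | $\eta$ | $\varepsilon$ | $-\varepsilon$ | $\varepsilon$ | $-\eta$ | 1 | (2,4), (3,2) |

For each $(i,j)$ in the last column, $j$ beats $i$ and $\Delta_i+\Delta_j\le2g_{ji}^2$, so $\kappa_i\le2$. Also $\kappa_4,\kappa_5\le8$. Thus all four instances have $c^*\le5$.

Use the quotas

$$q_2=\frac T2,\qquad q_4=\frac{\sqrt T}{10},\qquad q_5=\frac{\ln T}{1000\,\varepsilon}.$$

Each $Q_i$ differs from $P$ by at most $2\sqrt\xi$ on pairs containing arm 4, by at most $2\eta$ on the other pairs containing arm 5, and by at most $2\xi$ on the remaining pairs. Hence

$$J(P,Q_i)\le24(\xi q_4+\varepsilon q_5+\xi^2T)=0.48+0.024\ln T .$$

Moreover, $Q_5$ agrees with $P$ on all pairs containing arm 5, so $J(P,Q_5)\le0.48$.

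If no quota is reached, arm 2 is absent from more than $T/2$ time-steps, and the regret in $P$ is at least $\phi/2$. If this has probability at least $\frac14$ under $P$, we are done. Otherwise $\mathbb P_P(E_i)\ge\frac14$ for some $i\in\{2,4,5\}$.

For $i=2,4,5$, the product $q_i\Delta_i^{Q_i}$ equals $\sqrt T/20$, $\sqrt T/40$ and $\phi/1000$, respectively. Lemma 1(b) therefore gives

$$\mathbb E_{Q_i}[R_T]\ge\min\Big\{\frac{T^{2/5}}{1280\,e^2},\ \frac{\phi}{32000\,e^2}\Big\},$$

which is at least $10^{-6}\phi$ for large $T$. ∎

Theorems 2 and 3 hold even if the learner is told the bound on $c^*$. With four arms, that knowledge suffices for logarithmic regret, as Theorem 6(b) will show. The obstruction there lies in adapting to an unknown $c^*$.

**Theorem 4.** *Let $K=4$ and $1\le M\le\sqrt T/5000$. Suppose that an algorithm has $\mathbb E[R_T]\le M$ on every instance with $c^*\le5$. Then, for every $C\ge16$, there is an instance with $c^*\le C$ on which*

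$$\mathbb E[R_T]\ge10^{-6}\sqrt{T/M}\;e^{-384M/C}.$$

*Proof.* Put $\varepsilon=500M/T$, $\eta=\sqrt\varepsilon$ and $\mu=C^{-1/2}$. Then $\varepsilon^2T\le\frac1{100}$ and $\eta,\mu\le\frac14$. We use three instances, all with $g_{14}=g_{43}=\frac14$.

| | $g_{12}$ | $g_{13}$ | $g_{23}$ | $g_{24}$ | winner |
|---|---|---|---|---|---|
| $P$ | $\varepsilon$ | $\varepsilon$ | $-\eta$ | $\varepsilon$ | 1 |
| $Q_1$ | $-\varepsilon$ | $-\eta$ | $\varepsilon$ | $\varepsilon$ | 2 |
| $Q_3$ | $\varepsilon$ | $\eta$ | $-\eta$ | $-\mu$ | 1 |

All three have $\kappa_3,\kappa_4\le8$. In $P$ and $Q_1$, arm 3 beats the remaining suboptimal arm $i$ and shows that $\kappa_i\le2$, so $c^*\le5$. In $Q_3$, arm 4 shows that $\kappa_2\le C/2$, so $c^*\le C$.

Use the quotas $q_1=T/2$ and $q_3=1/(100\varepsilon)$. Then

$$J(P,Q_1)\le24\varepsilon^2T+24\varepsilon q_3\le0.48 .$$

If $\mathbb P_P(E_1)\ge\frac14$, Lemma 1(b) would give $\mathbb E_{Q_1}[R_T]\ge500M/(64e^2)>M$. Thus $\mathbb P_P(E_1)<\frac14$.

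If neither quota is reached, the regret in $P$ is at least $\varepsilon T/2=250M$, so this has probability at most $1/250$. It follows that $\mathbb P_P(E_3)\ge\frac14$.

The pair $\{2,4\}$ has price at least $\frac18$ in $P$, so $\mathbb E_P[N'_{24}]\le8M$. Using $(\mu+\varepsilon)^2\le2\mu^2+2\varepsilon^2$, we obtain

$$J(P,Q_3)\le6\varepsilon q_3+96\mu^2M+12\varepsilon^2T\le0.18+96M/C .$$

Finally, $q_3\Delta_3^{Q_3}=\frac1{100}\sqrt{T/(500M)}$, and Lemma 1(b) gives the claim. ∎

We turn to the upper bounds. Let $K\le5$ and draw the first $T$ outcomes of each pair in advance. The *good event* is that, for every pair and every $n\le T$, the empirical margin after $n$ comparisons is within $\rho(n)$ of the true margin. By Hoeffding's inequality, it fails with probability at most $20/T$, which contributes at most 10 to the expected regret. On the good event,

$$i\to j\ \Longrightarrow\ g_{ij}>\rho(N_{ij}),\qquad\qquad i\not\to j\ \Longrightarrow\ g_{ij}\le3\rho(N_{ij}). \tag{4}$$

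In particular, $w$ is always a candidate, and no two arms defeat each other.

**Lemma 5.** *Suppose that $n_0\ge324\kappa^2L$ and that the good event holds. From the end of Step 1 of Algorithm 1 onward, every candidate $i\ne w$ satisfies*

$$b(i)\ne w,\qquad i\not\to b(i),\qquad w\not\to b(i).$$

*Proof.* Write $j=b(i)$ and $r=\rho(N_{ij})\le1/(18\kappa)$. Since $i$ is undefeated, $g_{ji}\le3r$. Hence

$$\Delta_i+\Delta_j\le\kappa g_{ji}^2\le g_{ji}/6\le r/2 .$$

This excludes $j=w$, which would give $\Delta_i=g_{ji}$. Also $i\not\to j$, because $g_{ij}<0$.

Arm $i$ has been a candidate at all earlier times. Whenever Step 2 selected $\{w,j\}$, the pair $\{i,j\}$ was therefore available too. Consequently $N_{wj}\le N_{ij}+1\le2N_{ij}$, and so $\rho(N_{wj})\ge r/\sqrt2>\Delta_j$. By (4), $w\not\to j$. ∎

**Theorem 6.** *The following bounds hold for every $T\ge2$.*

*(a) For $K\le3$, Algorithm 2 has $\mathbb E[R_T]\le296\kappa L$.*

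*(b) For $K=4$, Algorithm 1 with $n_0\ge324\kappa^2L$ and $n_1=\infty$ has $\mathbb E[R_T]\le3n_0+54\kappa L+10$.*

*(c) For $K=5$, Algorithm 1 with $n_0=\lceil\phi(T)\rceil$ and $n_1=\lceil T^{2/3}L^{1/3}\rceil$ has $\mathbb E[R_T]=O\big((1+\kappa^4)\phi(T)\big)$.*

*Proof.* We work on the good event and add 10 for its complement.

**(a)** Let $n$ be the number of sweeps begun, and put $\gamma=\rho(n)$ and $u_s=2^sn\gamma=2^sL/\gamma$. Every margin, and hence every price, is at most $5\gamma$. This is trivial for $n=1$. For $n\ge2$ it follows from (4), since $3\rho(n-1)\le5\gamma$. Thus Step 1 costs at most $15u_0$.

When phase $s$ begins, $x$ and $y$ are undefeated and one of them is $w$. By (4),

$$|g_{xy}|\le6\gamma/2^s,\qquad g_{zy}\le3\gamma/2^{(s-1)/2}. \tag{5}$$

The phase costs at most $3u_s$ on $\{x,y\}$, whose price is $|g_{xy}|/2$, and at most $5u_s$ on $\{y,z\}$. Step 3 costs nothing. Let $s$ be the last phase begun, with $s=0$ if there is none. Summing over phases gives $R_T\le16u_s$.

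We claim that $u_s\le18\kappa L$. Two arms cannot be each other's witnesses, so some suboptimal arm has witness $w$. Its gap is at least $1/\kappa$, which gives $\kappa\ge2$ and $u_0\le5\kappa L$. This settles $s=0$. For $s\ge1$, let $v$ be the suboptimal arm in $\{x,y\}$.

- If $b(v)=w$, then $1/\kappa\le|g_{xy}|$, and (5) gives $u_s\le6\kappa L$.
- If $b(v)=z$, then $v=y$ and $w=x$, because $x$ beats $z$. By (4) and (5), $\gamma<\Delta_z\le\kappa g_{zy}^2\le18\kappa\gamma^2/2^s$. Hence $u_s\le18\kappa L$.

Therefore $\mathbb E[R_T]\le288\kappa L+10\le296\kappa L$.

For (b) and (c), call an arm *covered* if it is $w$, or if it belongs to $\{i,b(i)\}$ for a candidate $i\ne w$ whose witness is active. If all pairs of distinct active arms have at least $n$ comparisons, then $g_{b(i),i}\le3\rho(n)$ for each such $i$. Hence

$$\text{every covered arm has gap at most }9\kappa L/n. \tag{6}$$

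**(b)** We use Lemma 5 to show that all active arms are covered throughout Step 2.

- Suppose that $|S|=4$. Then every witness is active, so every arm is covered.
- Suppose that $S=\{w,i,k\}$. The fourth arm $h$ is defeated by a candidate, so $A=S$. Neither $b(i)$ nor $b(k)$ is $w$, and $i$ and $k$ cannot be each other's witnesses. We may therefore assume $b(i)=h$. Neither $w$ nor $i$ defeats $h$, so $k\to h$. This forces $b(k)=i$, which covers both $i$ and $k$.
- Suppose that $S=\{w,i\}$. Then $j=b(i)$ is active, so $i$ and $j$ are covered. Since $j\notin S$, it is defeated, necessarily by the fourth arm $h$. Arm $h$ is also defeated, but not by $j$. Thus a candidate defeats $h$, and $h\notin A$.

By (6), Step 2 selects a pair of price $r>0$ only when its current count $n$ satisfies $1\le n\le9\kappa L/r$. Each of the six pairs therefore costs at most $9\kappa L$ in Step 2. Step 1 costs at most $3n_0$, and Step 3 costs nothing.

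**(c)** Write $\phi=\phi(T)$. If $\phi<324\kappa^2L$, then $(T/L)^{1/3}<324\kappa^2$, and

$$R_T\le T=\phi\,(T/L)^{2/3}\le324^2\kappa^4\phi .$$

Otherwise Lemma 5 applies. Step 1 costs at most $5n_0\le5\phi+5$.

Suppose that Step 2 selects a pair with count $n$. Every active arm $j\ne w$ has $w\not\to j$ and $N_{wj}\ge n$, so $\Delta_j\le3\rho(n)$. Step 2 therefore costs at most

$$10\sum_{n=1}^{n_1-1}3\sqrt{L/n}\le60\sqrt{L(n_1-1)}\le60\phi .$$

It remains to show that the arm $c$ selected in Step 3 is covered. Assume $c\ne w$ and apply Lemma 5.

- Under rule (a), $S=\{w,c\}$. Neither candidate defeats $b(c)$, so $b(c)$ is active.
- Under rule (b), $c$ defeats every arm of $O$ but does not defeat $b(c)$. Again $b(c)$ is active.
- Under rule (c), the two other candidates are $w$ and some arm $k$. Neither defeats $b(k)$, so $b(k)\notin O$. Also $b(k)\notin\{w,k\}$. Hence $b(k)=c$, which is active.

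By (6), Step 3 costs at most $9\kappa LT/n_1\le9\kappa\phi$. In total, $\mathbb E[R_T]\le(65+9\kappa)\phi+15$. ∎

We can now prove the classification.

**Theorem 7.**

1. *For $K\le3$, a horizonless algorithm has $\mathbb E[R_t]\le10^4c^*\ln t$ on all instances and for all $t\ge2$.*
2. *For $K=4$, $f$ is achievable if and only if $f(t)/\ln t\to\infty$.*
3. *For $K=5$, $f$ is achievable if and only if $\liminf_t f(t)/\phi(t)>0$.*
4. *For $K\ge6$, $f$ is achievable if and only if $\liminf_t f(t)/\sqrt t>0$.*

*Proof.* For $K\le4$, restart the algorithm with horizons $T_k=2^{2^k}$, $k\ge0$, a schedule used by Auer and Ortner (2010). If $t\ge2$ lies in run $k$, then

$$T_k\le t^2\qquad\text{and}\qquad\sum_{l\le k}\ln T_l\le4\ln t. \tag{7}$$

Part 1 follows from Theorem 6(a) and $\kappa\le8c^*$.

For Part 2, suppose first that $f(t)/\ln t\to\infty$. The function

$$\omega(T)=\inf\{f(t)/\ln t:\ t\ge\max(2,\sqrt T)\}$$

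is positive, nondecreasing and unbounded. At horizon $T$, use $n_0=\lceil\omega(T)\ln T\rceil$ and $n_1=\infty$. On instances with $c^*\le C$, Theorem 6(b) applies as soon as $\omega(T)\ge324(8C)^2$. For the finitely many smaller horizons, use $R_T\le T$. This gives $\mathbb E[R_T]\le F(C)\,\omega(T)\ln T$ for all $T\ge2$, with $F$ nondecreasing. By (7), the restarted algorithm has $\mathbb E[R_t]\le4F(C)f(t)$.

Conversely, suppose that $f$ is achievable and that $f(T)\le a\ln T$ for infinitely many $T$. For large such $T$, apply Theorem 4 with $M=aF(5)\ln T$ and $C=\max\{16,\,1536\,aF(5)\}$. We obtain

$$aF(C)\ln T\ge\frac{10^{-6}\,T^{1/4}}{\sqrt{aF(5)\ln T}},$$

which is false for large $T$.

In Part 3, necessity is Theorem 3. Sufficiency follows from Theorem 6(c) with horizons $2,4,8,\dots$, since the values of $\phi$ at the horizons begun by time $t$ sum to $O(\phi(t))$. In Part 4, necessity is Theorem 2 and sufficiency is (3). ∎

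**Remark 8.** By Theorem 7, for $K\ge4$ no algorithm satisfies (1) with both $B$ and $D$ controlled by $K$ and $c^*$. For $K\ge6$, more is true. The instances of Theorem 2 have $H=(K-2)/\varepsilon+4$, so $\sqrt T\le H\le101\sqrt{KT}$. Hence, for every $T\ge K$, any valid bound $B(P)+D(P)\ln t$ with $D\ge0$ satisfies

$$B(P)+2D(P)\ln H\ge H/60600$$

on one of them. If $B$ is bounded independently of the instance, as it is for RUCB, then $D=\Omega(H/\ln H)$ along a sequence of instances with $H\to\infty$ and $c^*\le K/2$. On these instances, the coefficient in (3) is optimal up to a logarithm.

## 6 Conclusions

This paper characterized the finite-time regret guarantees that can be expressed through the optimal asymptotic constant of a dueling bandit problem. RUCB's form of bound can be improved to $O(c^*\ln t)$ exactly when there are at most three arms. Four arms force an arbitrarily slowly growing extra factor, five force $t^{1/3}\ln^{2/3}t$, and six force the worst-case rate. The hard instances depend on the horizon, as they must, since $c^*$ is asymptotically attainable on each fixed instance.

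Two questions remain. First, we have not optimized the dependence on $c^*$ for four and five arms. Second, the appendix shows that polynomial regret persists under a total ordering, but we have not determined the exact rates under that assumption.

## References

- Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002a.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002b.
- Auer, P. and Ortner, R. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61, 2010.
- Jun, K.-S. and Zhang, C. Crush optimism with pessimism: Structured bandits beyond asymptotic optimality. In *NeurIPS*, 2020. arXiv:2006.08754.
- Karnin, Z. Verification based solution for structured MAB problems. In *NIPS*, 2016.
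- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.
- Komiyama, J., Honda, J., Kashima, H., and Nakagawa, H. Regret lower bound and optimal algorithm in dueling bandit problem. In *COLT*, 2015. arXiv:1506.02550.
- Saad, E. M., Thuot, V., and Verzelen, N. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
- Saha, A. and Gaillard, P. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.
- Suk, J. and Agarwal, A. When can we track significant preference shifts in dueling bandits? In *NeurIPS*, 2023. arXiv:2302.06595.
- Urvoy, T., Clerot, F., Féraud, R., and Naamane, S. Generic exploration and K-armed voting bandits. In *ICML*, 2013.
- Wagenmaker, A. and Foster, D. J. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *COLT*, 2023. arXiv:2304.12466.
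- Zoghi, M., Whiteson, S., Munos, R., and de Rijke, M. Relative upper confidence bound for the K-armed dueling bandit problem. arXiv:1312.3393, 2013. Revised version in *ICML*, 2014.

## 7 Appendix

### 7.1 Stronger Assumptions on the Preferences

Preference cycles are not needed for polynomial regret. We show that *with six totally ordered arms, every algorithm has expected regret $\Omega(T^{1/3})$ on some instance with $c^*\le9$.*

Let $T\ge64$, $\eta=T^{-1/3}$ and $\varepsilon=\eta^2$. Define $P^+$ and $P^-$ by

$$g_{13}=g_{35}=g_{24}=g_{46}=\tfrac14,\qquad g_{15}=g_{26}=\varepsilon,\qquad g_{16}=g_{52}=\pm\eta,$$

and $g_{ij}=\pm\varepsilon$ for all other pairs with $i$ odd and $j$ even. The arms are ordered $1,3,5,2,4,6$ in $P^+$ and $2,4,6,1,3,5$ in $P^-$.

Arms 3 to 6 have $\kappa_i\le8$. Arm 5 shows that $\kappa_2\le2$ in $P^+$, and arm 6 shows that $\kappa_1\le2$ in $P^-$. Hence $c^*\le9$ in both.

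Use the quotas $q_1=T/2$ and $q_5=q_6=1/\varepsilon$. Then $J(P^+,P^-)\le24(\varepsilon^2T+2)\le72$. Under $P^+$, one of four events has probability at least $\frac14$: $E_1$, $E_5$, $E_6$, or the event that no quota is reached. On each of the last two, the regret in $P^+$ is at least $T^{1/3}/2$. For the first two, $q_i\Delta_i^{P^-}\ge T^{1/3}/2$, and Lemma 1(b) gives the claim.

Strong stochastic transitivity does remove the difficulty. It implies $\Delta_i\ge g_{ji}$ whenever $j$ beats $i$, so $\kappa_i\ge1/\Delta_i$ and $H\le8c^*$. The bound (3) is then $O(c^*\ln t)$ for every $K$.

### 7.2 Proof of Lemma 1

Let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ outcomes. The pair chosen at time $t+1$ is $\mathcal F_t$-measurable. Hence $\tau-1$ is a bounded stopping time, and the history in part (a) is $\mathcal F_{\tau-1}$-measurable.

The log-likelihood ratio on $\mathcal F_{\tau-1}$ is the sum, over $t\le T$, of $\mathbf 1\{t<\tau\}$ times the log-likelihood ratio of the $t$-th outcome. The indicator is $\mathcal F_{t-1}$-measurable. Taking conditional expectations shows that the divergence equals

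$$\sum_{i<j}\mathbb E_P[N'_{ij}]\;\mathrm{kl}\big(\tfrac12+g^P_{ij},\tfrac12+g^Q_{ij}\big).$$

For $p'\in[\frac14,\frac34]$, we have

$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le6(p-p')^2 .$$

This proves (a).

For (b), put $a=\mathbb P_P(E_i)\ge\frac14$ and $a'=\mathbb P_Q(E_i)$. Since $E_i\in\mathcal F_{\tau-1}$, the data-processing inequality gives

$$J(P,Q)\ge\mathrm{kl}(a,a')\ge a\ln(1/a')-\ln2 .$$

Thus $a'\ge e^{-4J(P,Q)}/16$. On $E_i$, arm $i$ takes part in at least $q_i$ time-steps, each of price at least $\Delta_i^Q/2$ in $Q$. Multiplying these bounds proves (b). ∎
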